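# Price Splitting on a Binary Multicast Tree with Exponential Link Prices: Order n³ of 2ⁿ Receivers Share the Top Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Under optimal price splitting in multirate multicast, a link is paid for only by the receivers that take the highest rate on it. We ask how many such receivers there are for the trunk, the link leaving the source. We consider a complete binary tree with $2^n$ receivers, i.i.d. exponential link prices, and i.i.d. utilities that are uniformly smooth and strongly concave near an explicit critical rate $x_c>0$. We prove that the number is of order $n^3$ in probability, and that the trunk rate is $x_c-Kn^{-2}-e^2Kn^{-3}\ln n+O_{\mathbb P}(n^{-3})$, with $K$ explicit. The proof determines, up to a bounded number of steps, the explosion time of the nearly critical binary Derrida–Retaux recursion, under an exponential moment condition.

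**Key words** Multirate Multicast, Price Splitting, Free Riding, Derrida–Retaux Recursion

## 1 Introduction

In multirate multicast, the receivers of one session may take different rates, and each link carries the largest rate requested below it. Utility maximization in this setting is studied in [8, 14], and multicast cost sharing in [10, 12]. Stoenescu, Liu and Teneketzis [17] show how fixed link prices should be split to support an optimal allocation. The price of a link falls on the receivers that take the highest rate on it. As they observe, the other receivers use that link for free.

They do not ask how large the paying group is, and we know of no later work that does. The answer is not evident even for identical receivers. On a symmetric tree with equal link prices, everybody takes the same rate. If prices vary, one might expect a few well-placed receivers to outbid all others.

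We answer the question for a complete binary tree of depth $n$, with independent exponential link prices and independent utilities satisfying the assumptions of Section 2. Of the $2^n$ receivers, order $n^3$ take the trunk rate. The exponent does not depend on the utilities. We also locate the trunk rate to within $O(n^{-3})$ in probability.

We reduce the problem to the recursion $Y_{n+1}=(Y_n+Y_n'-1)_+$ of Collet, Eckmann, Glaser and Martin [7] and Derrida and Retaux [9]. At distance $\Delta$ above its critical point, this recursion explodes after a long time. The best published estimate of that time known to us is $\Delta^{-1/2+o(1)}$ [3]. The form $(C+o(1))\Delta^{-1/2}$, conjectured in [9], has been proved for solvable two-parameter variants [1, 13]; see also [18]. Neither level of precision suffices here, because changing the rate by $n^{-3}$ moves the explosion by only a bounded number of steps. Theorem 3 gives the explosion time with bounded error, including a logarithmic term with universal coefficient $e^2/2$. It therefore gives the free energy up to a constant factor.

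Several ideas come from earlier work. The surplus recursion of Section 3 appears, for a single rate, in [10]. The exponential profile and its cotangent parametrization solve the continuum equation of [9]; see also [4]. The critical orbit is studied in [5, 6, 19]. We claim no novelty for its limiting profile, but we prove convergence in the norm we need. Our change of variables imitates a Darboux transformation of the Riccati equation for Weyl functions (cf. [16]). The sum rule in Appendix B is modelled on the Szegő-type entropy arguments of [2, 15].

Section 2 states the problem and Section 3 derives properties of its solution. Section 4 presents the results, and Section 5 concludes. The theorems are proved in the appendices.

## 2 The Multicast Problem

### 2.1 The model, terminology and notation

The multicast tree is a complete binary tree with $2^n$ receivers at level $0$ and root $o$ at level $n$. Each node $v$ has one incoming link, with price $\lambda_v$ per unit of rate. The link entering $o$ comes from the source and is called the *trunk*. The set of receivers at or below $v$ is $R_v$.

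We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

### 2.2 The optimization problem

For fixed link prices, the allocation supported by the optimal split of [17] solves

$$\max_{x_r\ge0}\ \sum_r U_r(x_r)-\sum_v\lambda_v\max_{r\in R_v}x_r. \qquad\textbf{Max}$$

Indeed, the optimality conditions of **Max** say that each $\lambda_v$ is divided among the receivers attaining the maximum at $v$, and that each receiver buys its demand at the sum of its shares.

**Assumption 1** *The utilities are i.i.d. copies of a function $U:[0,\infty)\to\mathbb R$ that is increasing, strictly concave and differentiable, with $U'(x)\to0$ as $x\to\infty$. The function $U$ may be deterministic.*

**Assumption 2** *The link prices are i.i.d. exponential with mean one, and independent of the utilities.*

**Assumption 3** *There is a rate $x_c>0$ such that*
$$\mathbb E\big[(U'(x_c)-1)e^{U'(x_c)}\big]=0. \tag{2.1}$$
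*On a fixed open interval $J\ni x_c$, the function $U$ is $C^3$, and $U'$, $|U''|$, $1/|U''|$ and $|U'''|$ are bounded by a deterministic constant.*

These assumptions cover $U(x)=\vartheta\ln(1+x)$ whenever $\vartheta$ is bounded, bounded away from zero, and satisfies $\mathbb E[(\vartheta-1)e^{\vartheta}]>0$.

Let $\xi_n$ be the optimal rate on the trunk, and let $N_n$ be the number of receivers whose optimal rate is $\xi_n$. Only these receivers can be charged for the trunk.

## 3 Properties of the Optimal Solution of Problem Max

For $x>0$, define the *bid* $B_v(x)$ and the *surplus* $X_v(x)$ from the receivers upward:

$$B_r=U_r',\qquad X_v=(B_v-\lambda_v)_+,\qquad B_v=X_{v'}+X_{v''},$$

where $v',v''$ are the children of a junction $v$. These functions are continuous and nonincreasing. Let $\xi_v=\sup\{x>0:X_v(x)>0\}$, with $\sup\emptyset=0$.

**Property 1** The optimal rate of $r$ is the minimum of $\xi_v$ over the path from $o$ to $r$. Moreover, $\xi_n=\xi_o$.

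*Proof* For a set $A$ of receivers, let $\lambda(A)$ be the total price of the links needed to reach $A$. With $A_x=\{r:x_r>x\}$, the objective equals a constant plus
$$\int_0^\infty\Big(\sum_{r\in A_x}U_r'(x)-\lambda(A_x)\Big)dx .$$
By induction on the level, the largest possible integrand is $X_o(x)$. It is attained by the set of receivers whose entire path has positive surplus at $x$. These sets are nested, so all the maxima are attained together. Strict concavity gives uniqueness. Finally, a junction with positive surplus has a child with positive surplus, so the largest receiver rate is $\xi_o$. □

Let $O(x)$ be the set of receivers whose path has positive surplus at $x$ at every node other than $o$. This set shrinks as $x$ grows. The next property relates $N_n$ to the slope of the bid for the trunk.

**Property 2** If $0<x<\xi_n$, then $|O(\xi_n)|\le N_n\le|O(x)|$. For $x<x'$ in $J$,
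$$|O(x')|\,(x'-x)\lesssim B_o(x)-B_o(x')\lesssim|O(x)|\,(x'-x). \tag{3.1}$$

*Proof* The first assertion follows from Property 1. For the second, $B_o(x)$ is the maximum over $A$ of $\sum_{r\in A}U'_r(x)$ minus the price of the links below $o$ needed to reach $A$. The set $O(x)$ attains this maximum. Evaluate each of the two maximizers at the other rate and use Assumption 3. □

**Property 3** Fix $x$. Let $Y_n$ be a Poisson variable whose random mean is the surplus at $x$ of a node of level $n$. Then $Y_0$ has the law $\mu_x$ of $(\mathrm{Poisson}(U'(x))-1)_+$, and
$$Y_{n+1}\overset{d}{=}(Y_n+Y_n'-1)_+, \tag{3.2}$$
where $Y_n'$ is an independent copy of $Y_n$. For $n\ge1$,
$$\mathbb P(\xi_n>x)\le\mathbb EB_o(x)=2\,\mathbb EY_{n-1},\qquad \mathbb P(\xi_n\le x)\le\mathbb P(Y_n=0). \tag{3.3}$$

*Proof* The first point of a unit-rate Poisson process is at an exponential position $\lambda$. Given $\lambda$, the number of further points in $[0,B]$ is Poisson with mean $(B-\lambda)_+$. This gives both distributional statements. For (3.3), note that $\xi_n>x$ exactly when $B_o(x)>\lambda_o$. □

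Thus random link prices and continuous marginal utilities lead exactly to the integer recursion (3.2).

## 4 The Trunk Rate and the Receivers That Share It

### 4.1 An example with identical receivers

Let every receiver have utility $4\ln(1+x)$. If every link costs exactly $1$, all $2^n$ receivers take the same rate, which tends to $1$.

Now let the prices be exponential with mean $1$. Condition (2.1) reads $U'(x_c)=1$, so $x_c=3$. The theorems below show that the trunk rate is about $3-32\pi^2/(3n^2)$, and that only order $n^3$ receivers take it.

### 4.2 General utilities

With $V=U'(x_c)$, define
$$K=\frac{8\pi^2}{3}\,\frac{\mathbb E[V^3e^V]}{\mathbb E[Ve^V|U''(x_c)|]},\qquad \bar x_n=x_c-\frac K{n^2}-\frac{e^2K\ln n}{n^3}.$$

**Theorem 1** *Under Assumptions 1–3 there is a constant $C$ such that, for all $a\ge1$,*
$$\limsup_{n\to\infty}\mathbb P\big(|\xi_n-\bar x_n|>an^{-3}\big)\le C/a^2 .$$

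**Theorem 2** *Under Assumptions 1–3 there is a constant $C$ such that, for all $m\ge1$,*
$$\liminf_{n\to\infty}\mathbb P\big(n^3/m\le N_n\le mn^3\big)\ge1-C/\sqrt m .$$

### 4.3 The explosion time

Consider (3.2) with an initial law $\mu$ on $\{0,1,\dots\}$ such that $\mathbb P(Y_0\ge2)>0$ and $\mathbb E[Y_02^{Y_0}]<\infty$. Let $G$ be its generating function, and put $\Delta=\mathbb E[(Y_0-1)2^{Y_0}]$. The law is *critical* if $\Delta=0$ and *supercritical* if $\Delta>0$.

The only result on (3.2) that we use without proof is from [7] (see [3, Theorem A]): the free energy $\mathcal F=\lim\downarrow2^{-n}\mathbb EY_n$ is positive if and only if $\Delta>0$.

**Theorem 3** *Let $s>2$, and let $\mu_*$ be a critical law with $\sum_k\mu_*(k)s^k<\infty$. For supercritical $\mu$ with $\sum_k|\mu(k)-\mu_*(k)|s^k$ sufficiently small, let $\kappa$ be the smallest positive root of*
$$\operatorname{Im}\Big[(1+i\kappa)\,G\Big(\frac2{1+i\kappa}\Big)\Big]=0. \tag{4.1}$$
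*Then $\kappa\asymp\Delta^{1/2}$. Put*
$$T=\frac{2\pi}{\kappa},\qquad \tau=T+\frac{e^2}{2}\ln T .$$
*With constants depending only on $\mu_*$ and $s$,*
$$\mathbb EY_n\lesssim\min(n,\,1+\tau-n)^{-2}\qquad(1\le n\le\tau),$$
$$\mathbb EY_n\asymp2^{n-\tau},\quad \mathbb P(Y_n=0)\lesssim2^{\tau-n}\qquad(n\ge\tau).$$
*In particular, $\mathcal F\asymp T^{-(e^2\ln2)/2}\,2^{-T}$.*

Appendices A–C prove Theorem 3. Appendix D deduces Theorems 1 and 2.

## 5 Conclusion

Under Assumptions 1–3, the number of receivers that can be charged for the trunk is of the order of the cube of the logarithm of the group size. Everybody else uses the trunk for free.

The link prices here are exogenous, as in the fixed-price problem of [17], and we make no claim about market-clearing prices. The exponential law is used essentially in Property 3. Other price laws, and the existence of a limit law for $N_n/n^3$, remain open.

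# Appendices

## A Formal Setup

Put $w=1+p$. We work with series $\phi=\sum_{k\ge1}\phi[k]w^{-k}$ and the shift $(S\phi)[k]=\phi[k+1]$. We often omit the index $n$ and mark step $n+1$ by a superscript $+$.

Let $G_n$ be the generating function of $Y_n$. Define $\nu$, $f$, $\alpha$ and $g$ by
$$\frac{wG_n(2/w)}{G_n(0)}=w+\nu+f,\qquad\alpha=\frac1{1+\nu},\qquad g=p+f .$$
Thus
$$\nu=\frac{2\,\mathbb P(Y_n=1)}{\mathbb P(Y_n=0)},\qquad f[k]=\frac{2^{k+1}\mathbb P(Y_n=k+1)}{\mathbb P(Y_n=0)} .$$
The function $f$ is analytic for $|w|>2/s$. We write $f(p)$ and $g(p)$ for values at $p$.

The identity $zG_{n+1}(z)=G_n(z)^2+(z-1)G_n(0)^2$ becomes
$$\nu^+=\alpha(f[1]+\nu^2/2)\le f[1]+\nu/2,\qquad f^+=(1-\alpha)f+\alpha Sf+\tfrac\alpha2f^2. \tag{A.1}$$
Equivalently, $g^+=g+\frac\alpha2(g^2-p^2)-\alpha f[1]$. Hence
$$g^+(p)-g^+(-p)=\big(g(p)-g(-p)\big)\Big(1+\tfrac\alpha2\big(g(p)+g(-p)\big)\Big). \tag{A.2}$$

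Criticality means that $g$ has zero derivative at $0$, and (4.1) means that $g(i\kappa)$ is real. By (A.2), each of these properties persists for all $n$. Set $\kappa=0$ in the critical case. In both cases define
$$b=g(i\kappa),\qquad \rho=\frac{p^2+\kappa^2}{g-b}=p+b+u,\qquad h=\frac1\rho .$$
Here $u$ is a series in $1/w$ with no constant term. It measures how far $f$ is from a geometric sequence.

Put $\bar\rho=p+b$, $\delta=b^2+\kappa^2$ and $q=(b+u)^2+\kappa^2$. Since $p^2+\kappa^2=\rho^2-2\rho(b+u)+q$, we have $f=q/\rho-u$. The recursion for $g$ gives
$$h^+=(1+\alpha b)h+\tfrac\alpha2(p^2+\kappa^2)h^2-\tfrac\alpha2. \tag{A.3}$$
Thus $\rho^+=\rho/(1-\omega)$, where $\omega=\alpha(u-q/(2\rho))$. Expand this as $\rho+\rho\omega+\rho\omega^2/(1-\omega)$, and use $\rho\omega=\alpha(pu+u^2/2-\delta/2)$. Separating the constant term gives
$$b^+=b-\alpha\big(\delta/2-u[1]\big), \tag{A.4}$$
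$$u^+=(1-\alpha)u+\alpha Su+\tfrac\alpha2u^2+\frac{\alpha^2\,\Xi}{1-\omega},\qquad \Xi=\rho u^2-uq+\frac{q^2}{4\rho}. \tag{A.5}$$

Define the *phase* $t\in(0,T)$ by $b=\kappa\cot(\kappa t/2)$. If $\kappa=0$, take $t=2/b$ and $T=\infty$. Let $\sigma=T-t$ and $\ell=\min(t,\sigma)$. Elementary trigonometric bounds give
$$4\ell^{-2}\le\delta\le\pi^2\ell^{-2},\qquad b+3/\sigma\ge3/(4\ell). \tag{A.6}$$
We use the following weight and norms:
$$W_t[k]=e^{7t/T}\frac{\ell\,e^{3k/\sigma}}{(\ell+k)^4},\qquad\|\phi\|_W=\sup_k\frac{|\phi[k]|}{W_t[k]},\qquad\|\phi\|_1=\sum_k|\phi[k]|e^{-3k/\sigma}.$$

**Lemma 1** *Suppose that $1/\ell$ and $\ell\|u\|_1$ are below a small absolute constant, and let $A=\|u\|_W<\infty$. Then, with absolute constants,*
$$\Big\|u^+-(1-\alpha)u-\alpha Su-\frac{\alpha^2\delta^2}{4\bar\rho}\Big\|_W\lesssim A\|u\|_1+(1+A)\ell^{-2},$$
$$\|\delta^2/\bar\rho\|_W\lesssim1/\ell,\qquad\|f-\delta/\bar\rho\|_W\lesssim A .$$

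*Proof* Put $\|\cdot\|_*=\ell^{-2}\|\cdot\|_W$ and $\chi=A/\ell$, so that $\|u\|_*=\chi/\ell$. We have $\|\cdot\|_1\lesssim\|\cdot\|_*$. The norm $\|\cdot\|_1$ is submultiplicative, and $S$ is bounded in both norms. Splitting a convolution at its midpoint gives
$$\|\phi\psi\|_*\lesssim\|\phi\|_1\|\psi\|_*+\|\phi\|_*\|\psi\|_1 .$$
So if $\|\phi\|_1$ is small, each norm of $\phi/(1-\phi)$ is at most a constant times that of $\phi$.

The coefficients of $1/\bar\rho$ are $(1-b)^{k-1}$, so (A.6) gives $\|1/\bar\rho\|_*\lesssim\ell$. This proves the second bound. Writing $\rho=\bar\rho(1+u/\bar\rho)$, we obtain the following orders of magnitude:

| Series | $\Vert\cdot\Vert_1\lesssim$ | $\Vert\cdot\Vert_*\lesssim$ |
|---|---|---|
| $1/\rho-1/\bar\rho$ | $\ell$ | $\ell\chi$ |
| $q-\delta$ | $\ell^{-2}$ | $\chi\ell^{-2}$ |
| $\omega$ | $\ell^{-1}$ | $(1+\chi)\ell^{-1}$ |
| $u^2$ and $\rho u^2$ | $\Vert u\Vert_1^2$ | $\Vert u\Vert_1\chi/\ell$ |
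| $uq$ and $q^2/\rho-\delta^2/\bar\rho$ | $\ell^{-3}$ | $\chi\ell^{-3}$ |

The fourth row uses $pu^2=S(u^2)-u^2$. The first two rows and $f=q/\rho-u$ give the third bound of the lemma. The table also gives
$$\|\Xi\,\omega/(1-\omega)\|_*\lesssim\|u\|_1\chi/\ell+(1+\chi)\ell^{-4}.$$
Substituting in (A.5) and multiplying by $\ell^2$ proves the first bound. □

## B The Critical Orbit

In this appendix $\mu=\mu_*$ and $\kappa=0$, and constants may depend on $\mu_*$. The norm $\|\cdot\|_1$ is now the ordinary $\ell^1$ norm. Write
$$f=\sum_{j\ge0}M_j(-p)^j,\qquad M_j=\sum_k\binom{k+j-1}{j}f[k].$$
Then $b=M_0\le M_1=1$ and $h=M_2-M_3p+M_4p^2-\cdots$.

**Lemma 2** *We have $b_n\sim2/n$ and $\sum_{j\ge n}\nu_j\lesssim1/n$. The measures $4e^{-2x}dx$ and $n^2f_n[\lceil nx\rceil]dx$ are such that the latter converges weakly to the former on $[0,\infty)$. Also $M_3\sim n^2/4$.*

*Proof* **Step 1: orders of magnitude.** By (A.1), $\nu$ is bounded. So $\gamma=\alpha/(2(1+\alpha b))$ is bounded away from zero. Equation (A.3) gives $M_3^+=(1+\alpha b)M_3$, together with
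$$\Big(\frac{M_2}{M_3}\Big)^+=\frac{M_2}{M_3}-\frac\gamma{M_3},\qquad \Big(\frac{M_j}{M_3}\Big)^+=\frac{M_j}{M_3}+\frac\gamma{M_3}\sum_{i=2}^{j-2}M_iM_{j-i}\quad(j\ge4). \tag{B.1}$$
Since $M_j\asymp\sum_kk^jf[k]$ and $M_1=1$, Hölder's inequality gives
$$M_2^2\lesssim M_3,\qquad M_3^3\lesssim M_4^2,\qquad M_3^2\lesssim M_2M_4 .$$

The ratio $M_2/M_3$ therefore decreases at each step by at least a constant times its square, so it is $O(1/n)$. Sum its decrements from $n$ to $2n$. As $M_3$ increases, this yields $M_3\gtrsim n^2$.

The increments of $M_4/M_3$ are bounded, so $M_3^3\lesssim M_4^2\lesssim n^2M_3^2$. Hence $M_3\asymp n^2$, $M_4\lesssim n^3$ and $M_2\asymp n$.

Next, $b^+=b+\alpha b^2/2-\alpha f[1]$, so $b/M_3$ is nonincreasing. The recursion for $M_3$ gives $\sum_{n/2\le j<n}b_j\lesssim1$. It follows that $b_n\lesssim1/n$, and then that $\sum_{j\ge n}f_j[1]\lesssim1/n$. By (A.1), $\sum_{j\ge n}\nu_j\lesssim1/n$. In particular $\gamma\to1/2$.

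**Step 2: a sum rule.** Let $\hat f[k]=\sum_{j\ge k}f[j]$. These numbers sum to one, $\hat f[1]>0$, and $h=(1-\hat f)/p$. So $h$ has no zeros for $|w|\ge1$, and
$$I(p)=\frac{\rho(p)-\rho(0)}p$$
is bounded and analytic for $\operatorname{Re}p\ge0$. On the imaginary axis,
$$\operatorname{Re}I(iy)=\frac{D(y)}{|h(iy)|^2},\qquad D(y)=\frac{\operatorname{Im}g(iy)}{y^3}.$$
We have $D(0)=M_3$, and $|\operatorname{Im}f(iy)|<|y|$ for $y\ne0$. Thus $D$ is positive. It is also smooth, even, and of order $y^{-2}$ at infinity.

For $z>0$, the Poisson kernel $z/(\pi(z^2+y^2))$ reproduces $\operatorname{Re}I$ and $\ln|h|$. Jensen's inequality therefore gives
$$\ln\big(I(z)h(z)^2\big)\ge\frac1\pi\int_{\mathbb R}\frac{z\ln D(y)}{z^2+y^2}\,dy .$$
Both sides tend to $\ln M_3$ as $z\downarrow0$. Comparing the terms of order $z$ yields
$$\frac{M_3}{M_2}+\frac{M_4}{M_3}\le\Lambda:=-\frac1\pi\int_{\mathbb R}\ln\frac{D(y)}{D(0)}\,\frac{dy}{y^2}. \tag{B.2}$$

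By (A.2), $D^+=D\,(1+\alpha\operatorname{Re}f(iy))$. Once $b\le1/2$,
$$\ln(1+\alpha\operatorname{Re}f(iy))\ge\ln|1+\alpha f(iy)|-2\min(y^2,b^2).$$
The function $\ln|1+\alpha f|$ is bounded and harmonic in the right half-plane. Its derivative at $0$ along the real axis is $-2\gamma$. The same passage $z\downarrow0$ in its Poisson formula gives
$$\Lambda^+-\Lambda\le2\gamma+O(b).$$

Put $I_n=M_3/M_2^2\asymp1$. By (B.1), the left side of (B.2) increases at step $n$ by at least $\gamma(I_n+1/I_n)$. Consequently
$$\sum_{j\le n}\big(I_j+1/I_j-2\big)\lesssim\ln n .$$
Also $I_{n+1}-I_n=O(1/n)$. A fixed deviation of $I_n$ from $1$ would thus persist for order $n$ steps, which this bound excludes. So $I_n\to1$.

**Step 3: the limit.** The increments of $M_3/M_2$ now tend to $1/2$. Hence $M_2\sim n/2$ and $M_3\sim n^2/4$. Induction in (B.1) gives $M_j\sim(n/2)^{j-1}$ for all $j\ge2$. By the method of moments, the probability measure with mass $kf_n[k]$ at $k/n$ converges to $4xe^{-2x}dx$.

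It remains to exclude extra mass at $0$. The recursion for $M_3$ gives $\sum_{(1-\eta)n\le j<n}b_j\to-2\ln(1-\eta)$. Since $b/M_3$ is nonincreasing, each term is at least $((1-\eta)^2-o(1))b_n$. Letting $\eta\downarrow0$ gives $\limsup nb_n\le2$. The limit density has mass $2$, so the lemma follows. □

**Lemma 3** *We have $\|u_n\|_1=o(1/n)$.*

*Proof* We first upgrade the weak convergence in Lemma 2 to convergence in $L^1$. Fix a small $\eta>0$ and put $m=\lceil\eta n\rceil$. By (A.1) and Lemma 2, in $\ell^1$,
$$f_n=S^{n-m}f_m+\tfrac12\sum_{j=m}^{n-1}S^{n-1-j}(f_j^2)+o(1/n).$$
The first term has norm $O(\eta^2/n)$, by the bound on $M_3$ at step $m$.

Divide $[m,n)$ into $O(\eta^{-4})$ blocks of length at most $\eta^4n$. Consider a block starting at $j$, of length $l$, and put $\phi=f_j$. For $i<l$ and large $n$,
$$\|f_{j+i}-S^i\phi\|_1\lesssim\frac{\eta^2}n,\qquad\sum_{k\le l}\phi[k]\lesssim\frac{\eta^2}n,\qquad\|\phi\|_1\lesssim\frac1{\eta n}.$$
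The first bound follows from (A.1), and the other two from Lemma 2. Moreover,
$$\|(S^i\phi)^2-S^{2i}(\phi^2)\|_1\le2\|\phi\|_1\sum_{k\le i}\phi[k].$$
Thus $\|f_{j+i}^2-S^{2i}(\phi^2)\|_1\lesssim\eta/n^2$. It follows that $f_n$ is within $O(\eta/n)$ of
$$\psi=\tfrac12\sum_{\text{blocks}}S^{n-1-j}\sum_{i<l}S^i(f_j^2).$$
The inner sums telescope under $1-S$, so $\|\psi-S\psi\|_1=O_\eta(n^{-2})$.

Hence $n^2f_n[\lceil nx\rceil]$ is within $O(\eta)$ in $L^1$ of a function of variation $O_\eta(1)$. Its tails are uniformly small. The sequence is therefore relatively compact in $L^1$, and it converges there to $4e^{-2x}$.

Let $d=f-b^2/\bar\rho$. The $L^1$ convergence and the third moment bound give
$$\sum_kk^j|d[k]|=o(n^{j-1}),\qquad j=0,1,2.$$
The series $d$ has a double zero at $p=0$, and $h-1/\bar\rho=d/p^2$. Dividing by $p$ a series that vanishes at $p=0$ replaces its coefficients by minus their tail sums. Hence
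$$\|\bar\rho d/p^2\|_1=o(1),\qquad\|\bar\rho^2d/p^2\|_1=o(1/n).$$
The lemma follows from $u=-(\bar\rho^2d/p^2)/(1+\bar\rho d/p^2)$. □

**Lemma 4** *The norms $\|u_n\|_W$ are bounded, and $\nu_n\le9/n^2$ for large $n$.*

*Proof* Since $h$ has no zeros for $|w|\ge1$, each $u_n$ has exponentially decaying coefficients. As $t_n\sim n$, we may use the equivalent weight $W_n[k]=n(n+k)^{-4}$. Let $A_n$ be the corresponding norm of $u_n$. We have
$$W_n[k+1]=\tfrac n{n+1}W_{n+1}[k],\qquad W_n[k]\le(1+O(1/n))W_{n+1}[k].$$
Lemmas 1 and 3, together with $\alpha\to1$, give
$$A_{n+1}\le\big(1-1/n+o(1/n)\big)A_n+O(1/n).$$
So $A_n$ is bounded. Then $f_n[1]=\delta-u_n[1]\sim4/n^2$, and (A.1) gives $\limsup n^2\nu_n\le8$. □

## C Proof of Theorem 3

**Step 1: initialization.** With $M_j$ now the moments of $f_0$ for the law $\mu$,
$$\operatorname{Im}g_0(iy)/y=-\Delta/G(0)+M_3y^2+O(y^4).$$
This is analytic in $y^2$ near $0$, uniformly for $\mu$ near $\mu_*$. Hence $\kappa$ exists and $\kappa\asymp\Delta^{1/2}$.

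Choose a large constant $A_*$ exceeding the bound of Lemma 4 by at least one. Then choose an integer $L$ that is large in terms of $A_*$. Finally, choose a large $n_0$ with $t_{n_0}>2L$ on the critical orbit.

At step $n_0$, the critical function $wh$ is analytic and has no zeros on some region $|w|\ge r$, including infinity, with $2/s<r<1$. As $\mu\to\mu_*$, we have $\kappa\to0$, and $b$ and $h$ converge to their critical values, the latter uniformly on $|w|=r$. By the maximum principle and Cauchy's estimates, $u_{n_0}[k]$ differs from its critical value by $o(1)r^k$. So for $\mu$ near $\mu_*$, at step $n_0$ we have $\ell\ge L$ and
$$\|u\|_W\le A_*,\qquad\nu\le30\,\ell^{-2}. \tag{C.1}$$

**Step 2: (C.1) persists while $\ell\ge L$.** In this step implied constants are absolute. Assume (C.1). Then $\|u\|_1\lesssim A_*\ell^{-2}$, and Lemma 1 gives
$$u^+[k]=u[k+1]+\tfrac14\delta^2(1-b)^{k-1}+O\big(A_*^2\ell^{-2}W_t[k]\big). \tag{C.2}$$
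The first three derivatives of $t$ with respect to $b$ are $-2/\delta$, $4b/\delta^2$ and $O(\delta^{-2})$. Since $|u[1]|\lesssim A_*\ell^{-3}$, Taylor's formula and (A.4) give
$$t^+-t=1+\frac b2-\frac{2u[1]}\delta+O(A_*\ell^{-2}). \tag{C.3}$$
In particular, $\zeta=t^+-t$ lies in $[0.9,1.1]$.

Along the segment from $(t,k+1)$ to $(t^+,k)$, the derivative of $\ln W$ is $(\zeta\partial_t-\partial_k)\ln W$. Where $t<T/2$, it equals
$$\frac\zeta t-\frac{4(\zeta-1)}{t+k}+\Big(\frac{7\zeta}T-\frac3\sigma\Big)+\frac{3\zeta k}{\sigma^2}\ge\frac{0.7}t .$$
Where $t>T/2$, put $v=1+k/\sigma$. The derivative is then at least
$$\frac{\zeta(3v+4/v-4)+4/v-3}\sigma\ge\frac{2.7v+7.6/v-6.6}\sigma\ge\frac2\sigma .$$
Hence $W_{t^+}[k]\ge(1+1/(2\ell))W_t[k+1]$. Also $W_t[k]\le16W_t[k+1]$. By (C.2) and Lemma 1, the norm of $u^+$ at phase $t^+$ is at most
$$\frac{A_*}{1+1/(2\ell)}+O(1/\ell)+O(A_*^2/\ell^2).$$
This is at most $A_*$, by our choice of $A_*$ and $L$. Finally, $f[1]=\delta-u[1]\le11\ell^{-2}$, so $\nu^+\le26\ell^{-2}$. This proves (C.1) at the next step.

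Let $n_1$ be the first step with $\sigma\le L$. Then (C.1) holds for $n_0\le n\le n_1$.

**Step 3: $n_1=\tau+O(1)$.** Constants may now depend on $\mu_*$ and $s$. Sums over $n$ or $j$ run over $[n_0,n_1)$. We have $\ell_n\asymp\min(n,1+n_1-n)$, so $\sum\ell_n^{-2}=O(1)$.

By (A.4), $\ln(\delta^+/\delta)=-b+O(\ell^{-2})$. Since $\delta\asymp1$ at both $n_0$ and $n_1$, it follows that $\sum b_n=O(1)$. Summing (C.3) gives
$$n_1=T+\sum_n\frac{2u_n[1]}{\delta_n}+O(1).$$

Iterate (C.2) to express $u_n[1]$ through $u_{n_0}$ and the terms added at steps $j<n$. If $j+k\le n_1$, then $k\lesssim\sigma_j$ and $1/\delta_{j+k}\lesssim(\ell_j+k)^2$. Thus
$$\sum_{k\le n_1-j}\frac{W_{t_j}[k]}{\delta_{j+k}}\lesssim1 .$$
The initial term and all the error terms therefore contribute $O(1)$ in total. We obtain
$$n_1=T+\sum_jH_j+O(1),\qquad H_j=\frac{\delta_j^2}2\sum_{k=1}^{n_1-j-1}\frac{(1-b_j)^{k-1}}{\delta_{j+k}} .$$

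Put $\eta_j=\ell_j^{-1/2}+\ell_j/T$. We use two facts: $t^+-t=1+O(1/\ell)$, and $4/\delta=t^2(1+O(t/T))=\sigma^2(1+O(\sigma/T))$. There are three ranges.

*Case 1: $t=t_j\le T/4$.* Here $b_j=(2/t)(1+O(\eta_j))$, $b_j\ge1/t$, and $t_{j+k}=t+k+O(\ln(t+k))$. Therefore
$$H_j=\frac{2+O(\eta_j)}t\int_0^\infty e^{-2y}(1+y)^2dy=\frac{5+O(\eta_j)}{2t}.$$

*Case 2: $\sigma=\sigma_j\le T/4$.* Here $b_j=-(2/\sigma)(1+O(\eta_j))$, $\sigma_{j+k}=\sigma-k+O(\ln\sigma)$, and $n_1-j=\sigma+O(\ln\sigma)$. Therefore
$$H_j=\frac{2+O(\eta_j)}\sigma\int_0^1e^{2y}(1-y)^2dy=\frac{e^2-5+O(\eta_j)}{2\sigma}.$$

*Case 3: the remaining steps.* There are $O(T)$ of them, and each has $H_j=O(1/T)$.

Now $\sum\eta_j/\ell_j=O(1)$. In each of the first two cases, $\sum1/\ell_j=\ln T+O(1)$. Hence
$$n_1=T+\Big(\frac52+\frac{e^2-5}2\Big)\ln T+O(1)=\tau+O(1).$$

**Step 4: the distribution of $Y_n$.** For $n_0\le n\le n_1$, Lemma 1 gives, with absolute constants,
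$$f_n[k]=\delta(1-b)^{k-1}+O(A_*W_t[k])\lesssim\ell^{-2}e^{k/2}. \tag{C.4}$$
Since $e^{1/2}<2$, it follows that
$$\mathbb EY_n\le\nu/2+\sum_k(k+1)2^{-k-1}f_n[k]\lesssim\ell_n^{-2}.$$
Together with $\mathbb EY_{n+1}\le2\,\mathbb EY_n$ and Step 3, this proves both upper bounds on $\mathbb EY_n$.

At step $n_1$ we have $b<0$, $\delta\ge4/L^2$ and $\mathbb P(Y_{n_1}=0)=1-O(L^{-2})$. Since $L$ is large in terms of $A_*$, (C.4) gives
$$\mathbb P(Y_{n_1}=k+1)\ge3\cdot2^{-k-1}L^{-2},\qquad1\le k\le L .$$
Let $Z_0$ have exactly these probabilities, with its remaining mass at $0$. Its law does not depend on $\mu$. It is supercritical because $\sum_{k\le L}3k/L^2>1$.

Let $Z_j$ be its orbit under (3.2). By monotonicity, $Y_{n_1+j}$ stochastically dominates $Z_j$. The criterion of [7] gives $\mathbb EZ_j\gtrsim2^j$. The map $y\mapsto(y-1)_+$ is 1-Lipschitz, so $\operatorname{Var}Z_j\le2^j\operatorname{Var}Z_0$. Chebyshev's inequality then gives $\mathbb P(Z_j=0)\lesssim2^{-j}$.

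This proves the remaining bounds for $n\ge n_1$. They extend to $\tau\le n<n_1$ because $n_1-\tau$ is bounded and $\mathbb EY_{n+1}\le2\,\mathbb EY_n$. □

## D Proofs of Theorems 1 and 2

In this appendix $V=U'(x)$ with $x\in J$. The generating function of $\mu_x$ satisfies
$$wG(2/w)=\tfrac12w^2\,\mathbb Ee^{V(2/w-1)}+\tfrac12w(2-w)\,\mathbb Ee^{-V}.$$
Differentiating at $w=1$ gives $\Delta=\mathbb E[(V-1)e^V]$. So $\mu_{x_c}$ is critical, and $\mu_x$ is supercritical for $x<x_c$. Since $V$ is bounded, $\mu_x$ is continuous in $x$ in the norm of Theorem 3.

For $w=1+i\kappa$, the product $w(2-w)$ is real. With $\theta=2\arctan\kappa$, equation (4.1) becomes
$$\sum_{j\ge0}\frac{\mathbb E[V^j]}{j!}\sin\big((j-1)\theta\big)=0 .$$
Expanding in $\theta$ gives
$$\Delta=\frac{\theta^2}6\,\mathbb E\big[(V^3+V-1)e^V\big]+O(\theta^4).$$
By Assumption 3, $\Delta=(x_c-x)\,\mathbb E[Ve^V|U''(x)|]+O((x_c-x)^2)$. Using (2.1) and $T=4\pi/\theta+O(\theta)$, we get
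$$T=\sqrt{K/(x_c-x)}+o(1)\qquad(x\uparrow x_c).$$
For each fixed real $a$, it follows that
$$\tau=n+\frac a{2K}+o(1)\qquad\text{at }x=\bar x_n+an^{-3}. \tag{D.1}$$

*Proof of Theorem 1* Fix $a\ge1$ and put $x_\pm=\bar x_n\pm an^{-3}$. By (3.3), (D.1) and Theorem 3, for large $n$,
$$\mathbb P(\xi_n>x_+)\lesssim a^{-2},\qquad\mathbb P(\xi_n\le x_-)\lesssim2^{-a/(2K)}. \tag{D.2}$$
The constants do not depend on $a$. □

*Proof of Theorem 2* We may assume that $m$ is large.

For the lower bound, take $a=m^{1/3}$ and condition on everything except $\lambda_o$. This fixes $B_o$ and $O$. The set
$$\{x\in[x_-,x_+]:|O(x)|\le n^3/m\}$$
is an interval. By (3.1), its image under $B_o$ has length $O(a/m)$.

Suppose that $\xi_n\in[x_-,x_+]$ and $N_n\le n^3/m$. By Property 2, $\xi_n$ lies in this interval, so $\lambda_o=B_o(\xi_n)$ lies in its image. The density of $\lambda_o$ is at most one. Hence, for large $n$,
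$$\mathbb P(N_n\le n^3/m)\lesssim a^{-2}+a/m\lesssim m^{-2/3}.$$

For the upper bound, choose $a$ so that $2^{a/(2K)}=\sqrt m$. By (3.1), (3.3), (D.1) and Theorem 3,
$$\mathbb E|O(x_-)|\lesssim n^3\,\mathbb EB_o(x_--n^{-3})\lesssim n^3\sqrt m .$$
If $\xi_n>x_-$, then $N_n\le|O(x_-)|$. Markov's inequality and (D.2) give $\mathbb P(N_n>mn^3)\lesssim m^{-1/2}$ for large $n$. □
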